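# The Sample Complexity of Learning with Noisy Partial Labels and Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy partial label is a bag of candidate labels that may contain wrong labels and may miss the correct one. We study PAC learning when the correct label appears in the bags more often than any other label by a margin $\Delta$. Binary classification with Massart noise is a special case, and even there the optimal sample complexity of a general hypothesis class has remained open. We determine it up to absolute constants, for every non-degenerate class, every label space and every margin. The answer involves the DS dimension, the number of labels at a point, and one local count of behaviors. A single algorithm attains it without knowing the margin, the accuracy or the confidence. The main tool is a local Sauer inequality.

## 1 Introduction

In learning with partial labels, the supervision for an instance is a bag of candidate labels (Cour et al., 2011). A photograph, for example, may be annotated with all the names in its caption. Such bags are often noisy, since the right name can be absent, and their quality varies across instances in an unknown way. A natural assumption is that the correct label appears more often than any wrong label, by a margin $\Delta$. With two labels and bags of size one, this is the bounded noise condition of Massart and Nédélec (2006). The basic statistical question is how many examples are needed to learn a given hypothesis class.

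The theory of partial labels mainly provides sufficient conditions. Liu and Dietterich (2014) bound the sample complexity of empirical risk minimization (ERM) through the Natarajan dimension and the number of labels, assuming that every bag contains the correct label. Wang et al. (2020) give upper bounds for more general indirect signals. For bags that can miss the correct label and depend on the instance, we use the label-aligned condition in the form given by Errandonea et al. (2026), with a margin added. These works do not identify the optimal sample size for a given class.

The binary case has a longer history. For a class of VC dimension $d$ and $n\Delta^2\ge d$, Massart and Nédélec (2006) place the minimax excess risk between the orders $d/(n\Delta)$ and $d(1+\log(n\Delta^2/d))/(n\Delta)$. They also show that some classes require the logarithm. Later work refines the logarithm through the disagreement coefficient and the star number (Giné and Koltchinskii, 2006; Raginsky and Rakhlin, 2011; Hanneke and Yang, 2015).

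The closest result is that of Zhivotovskiy and Hanneke (2018), who bound the risk from both sides by fixed points of local empirical entropy. Their bounds match for binary classes that satisfy a pseudoconvexity condition, when $\Delta$ is bounded away from $0$ and $1$. At $\Delta=1$ the logarithm disappears for every class (Hanneke, 2016; Pabbaraju, 2026). To our knowledge, no matching bounds were available for arbitrary classes, uniformly over small margins, or in the transition to the noiseless case.

This paper closes these gaps, for any number of labels. Our contributions are the following.

- We prove a local Sauer inequality. It bounds the number of behaviors near a hypothesis, at every radius and sample size, by a count at one scale.
- We determine the sample complexity of learning with noisy partial labels up to absolute constants.
- We deduce the optimal sample complexity of every binary class with at least three hypotheses under Massart noise, at every noise level.
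- We give one algorithm that is optimal for all margins. ERM is optimal whenever the margin is bounded away from $1$.

## 2 Sample complexity and the local growth function

### 2.1 Preliminaries

Let $\mathcal X$ be an instance space, $\mathcal Y$ a label space and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a hypothesis class. An example is a pair $z=(x,S)$ with $S\subseteq\mathcal Y$, and examples are drawn i.i.d. from a distribution $P$. As is customary, we leave measurability aside; the reader may take $\mathcal X$ and $\mathcal Y$ countable. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Definition 2.1.** A distribution $P$ is *$\Delta$-aligned* if there is a target $h^*\in\mathcal H$ such that, for almost every $x$,
$$P(h^*(x)\in S\mid x)-P(y\in S\mid x)\ge\Delta\qquad\text{for all }y\ne h^*(x).$$

Nothing else is assumed about the bags. The error and the excess risk of a classifier $g$ are
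$$\operatorname{err}(g)=P(g(x)\ne h^*(x)),\qquad \mathcal E(g)=P(h^*(x)\in S)-P(g(x)\in S).$$
They satisfy
$$\Delta\operatorname{err}(g)\le\mathcal E(g)\le\operatorname{err}(g).\tag{1}$$

The *sample complexity* $n^*(\varepsilon,\delta,\Delta)$ is the smallest sample size with which some learner achieves $\operatorname{err}\le\varepsilon$ with probability at least $1-\delta$, for every $\Delta$-aligned distribution. Learners may be randomized and improper.

A finite nonempty set $B\subseteq\mathcal Y^m$ is a *pseudo-cube* if, for each $v\in B$ and each $i\le m$, some $v'\in B$ differs from $v$ exactly at coordinate $i$. The *DS dimension* $d$ is the supremum of the $m$ for which the restriction of $\mathcal H$ to some $m$ points contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014). For binary classes it equals the VC dimension. We also write
$$K=\sup_{x\in\mathcal X}|\{h(x):h\in\mathcal H\}|.$$

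We assume throughout that $\mathcal H$ is *non-degenerate*, meaning that some two distinct hypotheses agree at some point. Every binary class with at least three hypotheses has this property. Unless stated otherwise, $d$ and $K$ are finite.

### 2.2 A local Sauer inequality

Under noise, the cost of learning depends on how many hypotheses lie close to the target. We count them as follows.

**Definition 2.2.** The *local growth function* $G(m,k)$ is the largest size of a set
$$\{f|_U:\ f\in\mathcal H,\ f(x_0)=h(x_0),\ f\text{ differs from }h\text{ on at most }k\text{ points of }U\},\tag{2}$$
over all $h\in\mathcal H$, $x_0\in\mathcal X$ and $U\subseteq\mathcal X$ with $|U|\le m$. We call $x_0$ the *anchor*, and we put
$$\Lambda(\varepsilon)=\log G(d/\varepsilon,\ d).$$

The next theorem shows that this one value controls the whole function $G$.

**Theorem 2.3 (Local Sauer inequality).** For $0<\varepsilon\le1/2$ and all $m,k\ge0$,
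$$G(m,k)\le\Big(\frac{14\max\{k,\varepsilon m,d\}}{d}\Big)^d e^{\Lambda(\varepsilon)}.$$

**Proof.** We use the spanning lemma of Hanneke et al. (2026, proof of Theorem 2.1): if $W\subseteq\{1,\dots,K\}^m$ has DS dimension at most $d$, then every real function on $W$ is a linear combination of functions of at most $d$ coordinates. After the labels at each point are renamed, it applies to any set $F$ of the form (2).

*Reduction to fragments.* A *fragment* is a pair $(B,f|_B)$, where $f\in F$, $B\subseteq U$, $|B|\le d$, and $f$ differs from $h$ at every point of $B$. The set $B$ may be empty.

A function of at most $d$ coordinates is a linear combination of products $\prod_{x\in B}\mathbb I\{f(x)=y_x\}$ with $|B|\le d$. In each product, substitute
$$\mathbb I\{f(x)=h(x)\}=1-\sum_{y\ne h(x)}\mathbb I\{f(x)=y\}$$
and expand. Each resulting product either vanishes on $F$ or corresponds to a fragment. The real functions on $F$ form a space of dimension $|F|$, so there are at least $|F|$ fragments.

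*Counting fragments.* Put $s=\max\{k,\varepsilon m,d\}$ and $u=d/(4s)\le1/4$. Form $V\subseteq U$ by keeping each point independently with probability $u$. For each fragment, fix a parent $f\in F$ that produces it. Say that the fragment *survives* if
$$V\cap\{x:f(x)\ne h(x)\}=B\qquad\text{and}\qquad|V|\le d/\varepsilon.$$

The first event has probability at least $u^d(1-u)^k\ge u^de^{-d/2}$. Given it, $|V\setminus B|$ has mean at most $um\le d/(4\varepsilon)$. Since $|B|\le d/(2\varepsilon)$, Markov's inequality gives the second event conditional probability at least $1/2$.

A surviving fragment can be read off from the restriction of its parent to $V$, and that restriction differs from $h$ on at most $d$ points. Hence at most $e^{\Lambda(\varepsilon)}$ fragments survive, whatever $V$ is. Taking expectations gives $|F|\le2u^{-d}e^{d/2}e^{\Lambda(\varepsilon)}$. The claim follows because $8\sqrt e<14$. $\square$

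The second step is a random sampling argument in the style of Clarkson and Shor (1989). One consequence of the theorem is that $\Lambda$ varies slowly for every class:
$$\Lambda(\varepsilon/a)\le\Lambda(\varepsilon)+d\log(14a)\qquad\text{for }a\ge1.\tag{3}$$
This regularity is the reason that our bounds need no structural assumption on $\mathcal H$.

### 2.3 The optimal sample complexity

Define
$$\kappa=\Delta\log\frac{1+\Delta}{1-\Delta},\qquad 
\Psi(\varepsilon,\delta,\Delta)=\frac{d+\log(1/\delta)}{\Delta^2\varepsilon}+\frac1\kappa\Big(\frac{\Lambda(\varepsilon)}{\varepsilon}+\log K\Big).$$
We always have $\kappa\ge2\Delta^2$. The order of $\kappa$ is $\Delta^2$ for $\Delta\le1/2$, and $\log\frac1{1-\Delta}$ for $\Delta\ge1/2$.

**Theorem 2.4 (Sample complexity).** Let $\Delta\in(0,1)$ and $\varepsilon,\delta\in(0,1/16]$. If $d$ or $K$ is infinite, then $n^*(\varepsilon,\delta,\Delta)=\infty$. Otherwise,
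$$c\,\Psi(\varepsilon,\delta,\Delta)\le n^*(\varepsilon,\delta,\Delta)\le C\,\Psi(\varepsilon,\delta,\Delta).$$
The same bounds hold if the goal $\operatorname{err}\le\varepsilon$ is replaced by the stronger goal $\mathcal E\le\Delta\varepsilon$.

**Proof.** See Appendix A.5. $\square$

The first term of $\Psi$ is the noiseless sample complexity multiplied by $\Delta^{-2}$. The second term is the cost of distinguishing nearby hypotheses, when an example on which they disagree carries about $\kappa$ nats of information. As $\Delta\to1$, the second term vanishes and $\Psi$ tends to the noiseless rate of Pabbaraju (2026).

We now specialize to ordinary binary labels.

**Corollary 2.5 (Massart noise).** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$ and at least three elements, and let $\Delta\in(0,1)$. Consider the distributions whose Bayes rule lies in $\mathcal H$ and which satisfy $|2P(y=1\mid x)-1|\ge\Delta$ almost surely. For $\delta\le1/16$ and $\alpha\le\Delta/16$, the sample complexity of achieving excess risk at most $\alpha$ with probability $1-\delta$ is
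$$\Theta\left(\frac{d+\log(1/\delta)}{\Delta\alpha}+\frac{\Lambda(\alpha/\Delta)}{\alpha\log\frac{1+\Delta}{1-\Delta}}\right).$$
For $\Delta/16<\alpha<1/16$, it is $\Theta((d+\log(1/\delta))/\alpha^2)$. All implied constants are absolute.

**Proof.** See Appendix A.6. $\square$

The corollary locates every class within the gap left by Massart and Nédélec (2006). Compared with Zhivotovskiy and Hanneke (2018), it needs no pseudoconvexity and stays tight as $\Delta\to0$ and as $\Delta\to1$.

## 3 The Relabel-and-Select algorithm

This section describes the learner behind Theorem 2.4. It builds two candidates, one of which is optimal for margins bounded away from $1$ and the other for margins close to $1$. A holdout sample chooses between them.

For examples $z_1,\dots,z_j$, let $\operatorname{ERM}(z_1,\dots,z_j)$ be a hypothesis $f\in\mathcal H$ that maximizes $\sum_{i\le j}\mathbb I\{f(x_i)\in S_i\}$. Ties are broken by a fixed rule that ignores the order of the examples. Let $\mathcal B$ be the supervised learner of Lemma A.6, which tolerates a small rate of wrong labels.

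> **Algorithm 1: Relabel-and-Select**
>
> **Input:** examples $z_1,\dots,z_{5n}$.
> **Output:** a classifier.
>
> 1. Set $g_1=\operatorname{ERM}(z_1,\dots,z_n)$.
> 2. For $i=2n+1,\dots,4n$, draw a fresh $j$ uniformly from $\{n+1,\dots,2n\}$ and set $y_i=\operatorname{ERM}(z_1,\dots,z_{j-1},z_i)(x_i)$.
> 3. Set $g_2=\mathcal B\big((x_i,y_i)_{i=2n+1}^{4n}\big)$.
> 4. Return a $g\in\{g_1,g_2\}$ that maximizes $\sum_{i>4n}\mathbb I\{g(x_i)\in S_i\}$.

### 3.1 Margins bounded away from one

The first candidate is the empirical risk minimizer itself.

**Theorem 3.1 (ERM).** Let $P$ be $\Delta$-aligned and $\varepsilon,\delta\in(0,1/16]$. If
$$n\ge\frac C{\Delta^2}\Big(\frac{d+\Lambda(\varepsilon)+\log(1/\delta)}\varepsilon+\log K\Big),$$
then $\mathcal E(g_1)\le\Delta\varepsilon$ with probability at least $1-\delta$.

**Proof.** See Appendix A.2. $\square$

This sample size has the order of $\Psi$ whenever $\Delta$ is bounded away from $1$. In particular, no factor $\log(1/\Delta)$ is lost for small margins.

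### 3.2 Margins close to one

ERM can be suboptimal without noise (Daniely and Shalev-Shwartz, 2014), so a different method is needed as $\Delta\to1$. However, ERM is very accurate on the examples whose bags it has seen. Step 2 therefore uses it only to convert bags into labels.

**Theorem 3.2 (Relabeling).** Let $P$ be $\Delta$-aligned with $1-e^{-100}\le\Delta<1$. Let $\varepsilon,\delta\in(0,1/16]$ and $n\ge C\Psi(\varepsilon,\delta,\Delta)$. Given $z_1,\dots,z_{2n}$, the pairs $(x_i,y_i)$ of Step 2 are i.i.d. With probability at least $1-3\delta$,
$$\Pr\big(y_i\ne h^*(x_i)\mid z_1,\dots,z_{2n}\big)\le20\varepsilon.$$

**Proof.** See Appendix A.3. $\square$

The new labels are wrong at rate $O(\varepsilon)$ even when the original noise level $1-\Delta$ is much larger than $\varepsilon$.

### 3.3 Optimality for all margins

Combining the two regimes gives the upper bound.

**Theorem 3.3 (Adaptive optimality).** Let $\Delta\in(0,1)$ and $\varepsilon,\delta\in(0,1/16]$. If $P$ is $\Delta$-aligned and $n\ge C\Psi(\varepsilon,\delta,\Delta)$, then the output of Algorithm 1 satisfies $\mathcal E\le\Delta\varepsilon$ with probability at least $1-\delta$.

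**Proof.** See Appendix A.4. $\square$

The algorithm depends only on $\mathcal H$, whereas the lower bound allows the learner to know $\Delta$, $\varepsilon$ and $\delta$. Adapting to these parameters thus costs only a constant factor.

## 4 Examples

**Thresholds.** Here $d=1$ and $G(m,1)\le3$. The sample complexity is $\Theta(\log(1/\delta)/(\Delta^2\varepsilon))$ at every margin.

**Sparse labelings.** Let $\mathcal X$ be infinite, and let $\mathcal H$ consist of the maps into $\{0,\dots,K-1\}$ that are nonzero on at most $d$ points. Its DS dimension is $d$. Direct counting gives
$$\big(\lfloor1/\varepsilon\rfloor(K-1)\big)^d\le e^{\Lambda(\varepsilon)}\le(eK/\varepsilon)^d.$$
For constant $\delta$ and $\Delta=1-\beta\ge1/2$, the sample complexity is therefore
$$\Theta\left(\frac d\varepsilon\Big(1+\frac{\log(K/\varepsilon)}{\log(1/\beta)}\Big)\right).$$
Noise costs only a constant factor exactly when $\beta$ is polynomially small in $\varepsilon/K$.

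**Equal VC dimension and star number.** Take the binary functions that are arbitrary on $d-1$ fixed points and have at most one positive among infinitely many other points. Like the binary sparse class, this class has VC dimension $d$ and infinite star number. Yet $\Lambda(\varepsilon)=\Theta(d+\log(1/\varepsilon))$, against $\Theta(d\log(1/\varepsilon))$ for the sparse class. No bound in terms of those two parameters can be tight for both classes.

## 5 Conclusion

We determined the sample complexity of learning from noisy partial labels for every non-degenerate class and every margin. The result includes the optimal rates under Massart noise and describes the transition to noiseless learning. Both the upper and the lower bound rest on the number of behaviors within distance $d$ of a hypothesis on $d/\varepsilon$ points.

### Limitations

The results are statistical. We make no claim of computational efficiency, and the constants are large. The target must belong to $\mathcal H$, and the margin must hold almost everywhere. With three or more labels, our lower bound uses bags of varying size, so only the upper bound transfers to multiclass problems with one noisy label per example.

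## Appendix A: Lemmas and proofs

### A.1 Notation and known results

We abbreviate $\Lambda=\Lambda(\varepsilon)$. A *pattern* on a sequence $x_1,\dots,x_m$ is a vector $(f(x_1),\dots,f(x_m))$ with $f\in\mathcal H$. The sequence may have repetitions. Distances between patterns are Hamming distances.

**Lemma A.1 (Pabbaraju, 2026).** Every class $\mathcal F$ of finite DS dimension $D$, over any label space, has a learner $\mathcal A_{\mathcal F}$ with the following property. For every $\delta\in(0,1)$, given $n$ i.i.d. examples from a distribution realizable by $\mathcal F$, its error is at most $C(D+\log(2/\delta))/n$ with probability at least $1-\delta$.

On samples that are not realizable, we let $\mathcal A_{\mathcal F}$ return a fixed classifier.

**Lemma A.2 (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6).** Let $V\subseteq\mathbb R^n$ be a finite set that contains $0$ and lies in the Euclidean ball of radius $D$. Let $N(V,r)$ be its Euclidean covering number, and let $\sigma$ be uniform on $\{-1,1\}^n$. With probability at least $1-2e^{-\tau^2}$,
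$$\max_{v\in V}|\langle\sigma,v\rangle|\le C\Big(\int_0^D\sqrt{\log N(V,r)}\,dr+\tau D\Big).$$

**Lemma A.3 (Multiplicative martingale bounds).** Let $M_1,\dots,M_n$ be adapted $\{0,1\}$-valued variables, and let $p_j$ be the conditional mean of $M_j$ given the past. Each of the following holds with probability at least $1-e^{-s}$:
$$\sum M_j\le2\sum p_j+s,\qquad\qquad\sum p_j\le2\sum M_j+2s.$$

This standard fact follows from Markov's inequality, because $e^{M_j-2p_j}$ and $e^{p_j/2-M_j}$ have conditional mean at most $1$.

### A.2 Proof of Theorem 3.1

We first remove the anchor from Theorem 2.3 and then derive a packing bound.

**Lemma A.4.** On any sequence of $m$ points, the number $N$ of patterns within distance $k$ of a given $h\in\mathcal H$ satisfies
$$\log N\le\Lambda+d\log\frac{28\max\{k,\varepsilon m,d\}}d+\frac{2k}m\log K.$$

**Proof.** If $k\le m/2$, averaging gives a position at which at least half of these patterns agree with $h$. With that point as the anchor, $N\le2G(m,k)$.

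If $k>m/2$, split the patterns into at most $K$ groups by their first coordinate. Each group is anchored there and lies within distance $2k$ of any of its members, so $N\le K\,G(m,2k)$. In both cases, apply Theorem 2.3. $\square$

**Lemma A.5.** Let $R\ge\varepsilon m$ and $0<\rho\le R$. Suppose that $M$ patterns on $m$ points lie within distance $R$ of some $h\in\mathcal H$ and have pairwise distances greater than $\rho$. Then
$$\log M\le C\Big(\Lambda+d\log\frac{eR}\rho+\frac Rm\log K\Big).$$

**Proof.** We follow the extraction argument of Dudley (1978). Put $L=\log M$. We may assume that $L\ge d$, which also implies $\rho<m$. Draw $m'=\lceil4Lm/\rho\rceil\le5Lm/\rho$ positions independently and uniformly.

The probability that some two patterns coincide on these positions is at most $M^2e^{-4L}/2<1/2$. Put $k=4Rm'/m$. By Markov's inequality, each pattern has more than $k$ disagreements with $h$ on the drawn positions with probability at most $1/4$. So, with probability at least $1/2$, at least half of the patterns have at most $k$.

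Some draw therefore yields at least $M/2$ distinct patterns within distance $k$ of $h$. Since $\max\{\varepsilon m',d\}\le k\le20LR/\rho$, Lemma A.4 gives
$$L-\log2\le\Lambda+d\log\frac{560R}\rho+d\log\frac Ld+\frac{8R}m\log K.$$
Use $d\log(L/d)\le L/e$ and rearrange. $\square$

**Proof of Theorem 3.1.** For $f\in\mathcal H$, define
$$a_f(z)=\mathbb I\{h^*(x)\in S\}-\mathbb I\{f(x)\in S\},\qquad b_f(z)=\mathbb I\{f(x)\ne h^*(x)\}.$$
If ERM fails, then some $f$ has $\mathcal E(f)>\Delta\varepsilon$ and $\sum_ia_f(z_i)\le0$. Fix such an $f$ and put $r=n\mathcal E(f)/\Delta>\varepsilon n$.

*Symmetrization.* Let $z_1',\dots,z_n'$ be an independent sample. The sum $\sum_ia_f(z_i')$ has mean $\Delta r$. By (1), its variance is at most $r$, and the mean of $\sum_ib_f(z_i')$ is also at most $r$. Since $\Delta^2r\ge16$, the inequalities of Chebyshev and Markov show that, with probability at least $1/2$,
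$$\sum_ia_f(z_i')\ge\Delta r/2\qquad\text{and}\qquad\sum_ib_f(z_i')\le4r.$$

Let $k_f$ be the distance between $f$ and $h^*$ on all $2n$ points. If $k_f\le16r$, we use $\sum_i(a_f(z_i')-a_f(z_i))\ge\Delta r/2$. If $k_f>16r$, we use $\sum_i(b_f(z_i)-b_f(z_i'))\ge k_f-8r\ge k_f/2$. In either case, some $\phi\in\{a,b\}$ satisfies
$$\Big|\sum_i\big(\phi_f(z_i')-\phi_f(z_i)\big)\Big|\ge\frac\Delta{32}\max\{k_f,2\varepsilon n\}.\tag{4}$$
The failure probability is thus at most twice the probability that (4) holds for some $f$ and $\phi$.

Swapping $z_i$ with $z_i'$ preserves the joint law and every $k_f$. We may therefore multiply the summands of (4) by independent signs $\sigma_i$ and condition on the $2n$ examples.

*Chaining.* Fix $\phi$ and $R=2^{j+1}\varepsilon n$, where $j\ge1$. Consider the vectors $v_f=(\phi_f(z_i')-\phi_f(z_i))_{i\le n}$ with $k_f\le R$. We have $v_{h^*}=0$, and $\|v_f-v_{f'}\|^2$ is at most twice the distance between $f$ and $f'$ on the $2n$ points.

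Lemma A.5 with $m=2n$ bounds the covering numbers of this set. By Lemma A.2, with probability at least $1-2e^{-\tau^2}$,
$$\max_{k_f\le R}|\langle\sigma,v_f\rangle|\le C\sqrt R\Big(\sqrt{\Lambda+d+(R/n)\log K}+\tau\Big).$$
Take $\tau=c\Delta\sqrt R$ with $c$ small. By the assumption on $n$, the right side is less than $\Delta R/64$. This excludes the signed version of (4) for all $f$ with $R/2\le\max\{k_f,2\varepsilon n\}\le R$.

These ranges cover $\mathcal H$. The failure probability is therefore at most $8\sum_{j\ge1}\exp(-c\,2^j\Delta^2\varepsilon n)\le\delta$. $\square$

### A.3 Proof of Theorem 3.2

**Proof.** Put $\beta=1-\Delta$ and $\lambda=\log(1/\beta)\ge100$. Since $\kappa\le2\lambda$, the assumption on $n$ gives
$$\varepsilon n\ge\max\{d,\ \log(3/\delta),\ 8\Lambda/\lambda\},\qquad n\ge32(\log K)/\lambda.\tag{5}$$
For $n<j\le2n$, let $f_j=\operatorname{ERM}(z_1,\dots,z_j)$. Let $k_j$ be the distance between $f_j$ and $h^*$ on $x_1,\dots,x_j$.

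*Errors on the training sample.* Condition on the instances, and fix a pattern $f$ at distance $k\ge1$ from $h^*$. At each disagreement, the variable $a_f\in\{-1,0,1\}$ has mean at least $1-\beta$, so $a_f\le0$ with probability at most $\beta$. ERM can select this pattern only if that happens at $k/2$ or more of the disagreements. By independence, this has probability at most $2^k\beta^{k/2}\le e^{-\lambda k/4}$.

Let $k\ge2\varepsilon n$. By Lemma A.4, the bounds (5) and $d\log(28k/d)\le11k$, there are at most $e^{11k+\lambda k/8}$ patterns at distance $k$. Hence $\Pr(k_j=k)\le e^{-k}$ for these $k$, and
$$\mathbb E\,e^{k_j/2}\le e^{\varepsilon n}+\sum_{k\ge1}e^{-k/2}\le3e^{\varepsilon n}.$$
By convexity, the same bound holds for the average $\bar k$ of $k_{n+1},\dots,k_{2n}$. Thus, with probability at least $1-\delta$,
$$\sum_{j=n+1}^{2n}\frac{k_j}j\le\bar k\le2\varepsilon n+2\log(3/\delta)\le4\varepsilon n.$$

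*Errors on a new example.* We use the backward and forward martingale argument of Aden-Ali et al. (2023). Let $M_j=\mathbb I\{f_j(x_j)\ne h^*(x_j)\}$.

Reveal the multiset $\{z_1,\dots,z_{2n}\}$, and then reveal $z_{2n},z_{2n-1},\dots$ in turn. Because ERM ignores order, $f_j$ and $k_j$ are known just before $z_j$ is revealed. By exchangeability, $M_j$ then has conditional mean $k_j/j$. Lemma A.3 gives $\sum_jM_j\le9\varepsilon n$, except with a further probability $\delta$.

Now reveal the examples in their original order, and let $p_j=\Pr(M_j=1\mid z_1,\dots,z_{j-1})$. Lemma A.3 gives $\sum_jp_j\le20\varepsilon n$, except with a further probability $\delta$.

Given $z_1,\dots,z_{2n}$, each pair in Step 2 is the same function of a fresh example and a fresh index, so the pairs are i.i.d. Each label is wrong with probability exactly $\frac1n\sum_jp_j$. $\square$

### A.4 Proof of Theorem 3.3

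We begin by constructing the supervised learner used in Step 3.

**Lemma A.6.** There is a learner $\mathcal B$, depending only on $\mathcal H$, with the following property. Suppose that it receives $2n$ i.i.d. pairs $(x,y)$ with $\Pr(y\ne h^*(x))\le\eta$ for some $h^*\in\mathcal H$, and that $\eta n\ge d+\log(1/\delta)$. Then its output has $\operatorname{err}\le C\eta$ with probability at least $1-6\delta$.

**Proof.** Attach to each instance an independent uniform tag $u\in\{1,\dots,T\}$, where $T=\lceil4n^2e^n\rceil$. For $t\ge1$, let $\mathcal H_t$ consist of the functions of $(x,u)$ that differ on at most $t$ points from some map $(x,u)\mapsto h(x)$ with $h\in\mathcal H$.

*The DS dimension of $\mathcal H_t$ is at most $C(d+t)$.* Suppose that $\mathcal H_t$ has a pseudo-cube on $m\ge C(d+t)$ points, with $C$ large. Choose a vector $v$ uniformly from it. Reveal $v$ on two independent samples, each consisting of $\lfloor m/8\rfloor$ uniformly drawn coordinates. Measure error under the uniform distribution on the $m$ points.

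A given coordinate remains hidden with probability at least $3/4$. Conditionally on all other coordinates, it is uniform on at least two values. Every learner therefore has expected error at least $3/8$.

Now consider the following learner. For each set $E$ of at most $t$ coordinates, it runs $\mathcal A_{\mathcal H}$ on the examples of the first sample that lie outside $E$, with the tags removed. It returns the candidate with the fewest mistakes on the second sample.

For some $E$ that depends only on $v$, the retained examples are, given their number, i.i.d. from a distribution realizable by $\mathcal H$. For large $C$, there are at least $m/16$ of them with probability at least $0.99$, and $t/m\le1/20$. By Lemma A.1, this candidate has error at most $1/10$ with probability at least $19/20$.

There are at most $(em/t)^t$ candidates. By Hoeffding's inequality, for large $C$, the second sample estimates all their errors within $1/20$ with probability at least $19/20$. The expected error of this learner is then at most $3/10<3/8$, a contradiction.

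*The learner.* Draw indices $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,2n\}$. Assign a fresh tagged example $w_i$ to each distinct index drawn, which uses at most $n$ examples. For $t=1,\dots,n$, put
$$q_t=\mathcal A_{\mathcal H_t}(w_{I_1},\dots,w_{I_n}).$$
Let $m_t$ be the number of mistakes of $q_t$ on $n$ further tagged examples, and choose $\hat t$ to minimize $m_t+t$. At a point $x$, output a most frequent value of $q_{\hat t}(x,u)$ over the tags $u$.

*Analysis.* We may assume that $\eta\le1/6$. Put $t^*=\lceil5\eta n\rceil\le6\eta n\le n$ and $L(q)=\Pr(q(x,u)\ne y)$. For the analysis only, assign independent examples $w_i$ to the indices that were not drawn. Then $w_1,\dots,w_{2n}$ are i.i.d. and independent of the indices.

Their tags are distinct except with probability $e^{-n}\le\delta$. By Lemma A.3, at most $t^*$ of their labels are wrong, except with probability $\delta$. On these two events, the uniform distribution on $w_1,\dots,w_{2n}$ is realizable by $\mathcal H_{t^*}$. By Lemma A.1 and the dimension bound, $q_{t^*}$ then makes at most $C\eta n$ mistakes on $w_1,\dots,w_{2n}$, except with probability $\delta$.

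At least $n$ of these examples were not drawn. Given the indices and the drawn examples, they are still i.i.d. Lemma A.3 therefore gives $L(q_{t^*})\le C\eta$, except with a further probability $\delta$.

Finally, apply Lemma A.3 to the validation examples, with a union bound over $t$. Except with probability $2\delta$,
$$nL(q_t)\le2(m_t+t)+2\log(1/\delta)\ \text{ for all }t,\qquad m_{t^*}\le2nL(q_{t^*})+\log(1/\delta).$$
By the choice of $\hat t$, we get $L(q_{\hat t})\le C\eta$. Hence $q_{\hat t}(x,u)\ne h^*(x)$ with probability at most $(C+1)\eta$. The vote errs at $x$ only if at least half of the tags err, so it at most doubles this probability. $\square$

**Proof of Theorem 3.3.** If $\Delta\le1-e^{-100}$, then $\kappa\le C\Delta^2$, and Theorem 3.1 applies to $g_1$. Otherwise, Theorem 3.2 and Lemma A.6 with $\eta=20\varepsilon$ give $\mathcal E(g_2)\le\operatorname{err}(g_2)\le C\varepsilon$. In both cases, with probability at least $1-9\delta$, some candidate $g$ has $\mathcal E(g)\le C_1\Delta\varepsilon$, where $C_1\ge1$ is absolute.

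Suppose that the other candidate $g'$ has excess risk $E>2C_1\Delta\varepsilon$. The variable $\mathbb I\{g(x)\in S\}-\mathbb I\{g'(x)\in S\}$ has mean at least $E/2$. By (1), its second moment is at most $\operatorname{err}(g)+\operatorname{err}(g')\le2E/\Delta$. By Bernstein's inequality, Step 4 selects $g'$ with probability at most $e^{-n\Delta E/20}\le\delta$.

The output thus has $\mathcal E\le2C_1\Delta\varepsilon$ with probability at least $1-10\delta$. Apply this with $\varepsilon/(2C_1)$ and $\delta/10$ in place of $\varepsilon$ and $\delta$. By (3) and $\kappa\ge2\Delta^2$, this increases $\Psi$ by at most a constant factor. $\square$

### A.5 Proof of Theorem 2.4

The lower bound must turn a large set of patterns into a hard distribution. For $\ell=(\ell_1,\dots,\ell_J)$ with positive integer entries, an *$\ell$-tree* is a nonempty set of words of length $J$ in which every prefix of length $j-1$ has exactly $\ell_j$ one-letter extensions. The counting identity in the next proof is known from the theory of order shattering (Anstee et al., 2002; Felszeghy et al., 2006).

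**Lemma A.7.** Every finite nonempty set $F$ of words of length $J$ contains an $\ell$-tree with
$$2\sum_j\log\ell_j\ge\log|F|-J/2.$$

**Proof.** Let $\mathcal T(F)$ be the set of $\ell$ for which $F$ contains an $\ell$-tree. We show by induction on $J$ that $|\mathcal T(F)|=|F|$. The case $J=0$ is immediate.

Let $F_a$ be the set of suffixes that follow the first letter $a$. Then $(\ell_1,\ell')\in\mathcal T(F)$ exactly when $\ell'$ belongs to at least $\ell_1$ of the sets $\mathcal T(F_a)$. Double counting gives $|\mathcal T(F)|=\sum_a|\mathcal T(F_a)|=|F|$.

Let $e^W$ be the largest value of $\prod_j\ell_j$ on $\mathcal T(F)$. Summing over all positive integer vectors,
$$|F|\le\sum_\ell\frac{e^{2W}}{\prod_j\ell_j^2}=e^{2W}(\pi^2/6)^J\le e^{2W+J/2}.\qquad\square$$

**Proof of Theorem 2.4.** Theorem 3.3 and (1) give the upper bound for both goals. It remains to prove the lower bound for the weaker goal $\operatorname{err}\le\varepsilon$. Suppose that a learner achieves it with $n$ examples.

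Each construction below uses finitely many labels. When the target label is $y$, the bag contains $y$ with probability $(1+\Delta)/2$ and each other label in use with probability $(1-\Delta)/2$, independently. Call this law $Q_y$. It is $\Delta$-aligned, and for $y\ne y'$,
$$\operatorname{KL}(Q_y\,\|\,Q_{y'})\le2\kappa,\qquad\sum_S\sqrt{Q_y(S)Q_{y'}(S)}\ge1-\Delta^2.\tag{6}$$

We use two standard inequalities.

- *Le Cam.* If two targets differ on a set of mass $p$, then by (6) the two error probabilities of any test between them sum to at least $\frac12(1-p\Delta^2)^{2n}$.
- *Fano.* Draw the target from a prior under which every fixed classifier succeeds with probability at most $e^{-A}$. Suppose that every sample law has KL divergence at most $I$ from one reference law. Then success with probability at least $1/2$ requires $I\ge A/2-\log2$.

**The confidence term.** Take two hypotheses that agree at $x_0$ and differ at $x_1$. Give $x_1$ mass $2\varepsilon$ and $x_0$ the remaining mass. Success requires the correct label at $x_1$, so
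$$2\delta\ge\tfrac12(1-2\varepsilon\Delta^2)^{2n}\ge\tfrac12e^{-8\varepsilon\Delta^2n}.$$
Since $\delta\le1/16$, we obtain $n\ge\log(1/\delta)/(16\Delta^2\varepsilon)$.

**The dimension term.** Take a pseudo-cube on $D\ge2$ points, and keep the vectors that share one fixed first coordinate. They form a pseudo-cube on the other $D-1$ points. Give each of these points mass $p=16\varepsilon/(D-1)$, and give the first point the remaining mass. Draw the target uniformly from the kept vectors.

Suppose that $n\le1/(4p\Delta^2)$. For two targets that differ only at $x_i$, Le Cam's inequality shows that the probabilities of a mistake at $x_i$ sum to at least $1/4$. Group the targets by their values outside $x_i$. Every group has at least two members, so averaging over pairs within each group gives a mistake probability of at least $1/8$ at $x_i$.

The fraction of mistaken points among the $D-1$ thus has mean at least $1/8$, and it exceeds $1/16$ with probability at least $1/15>\delta$. In that event $\operatorname{err}>\varepsilon$, a contradiction. Hence $n>(D-1)/(64\Delta^2\varepsilon)$.

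In particular, $d$ is finite. Together with the confidence term, this gives
$$d+\log(1/\delta)\le C\Delta^2\varepsilon n\le C\kappa\varepsilon n.\tag{7}$$

**The label term.** Put all the mass on one point, and choose the target label uniformly among $K'$ labels that $\mathcal H$ takes there. Fano's inequality gives $2\kappa n\ge\frac12\log K'-\log2$. Thus $K$ is finite and, by (7), $\log K\le C\kappa n$.

**The local growth term.** Take $h$, $x_0$, $U$ and a set $F$ of the form (2), with $|U|\le d/\varepsilon$, radius $d$ and $|F|=e^\Lambda$. Create $J=12d$ blocks, each with $b=\lfloor1/(6\varepsilon)\rfloor\ge1/(12\varepsilon)$ slots. Place the points of $U$ in distinct slots uniformly at random.

Any set of at most $d$ points lands in distinct blocks with probability at least $(11/12)^d$. For some placement, therefore, a subset $F'\subseteq F$ of size at least $(11/12)^de^\Lambda$ consists of patterns that differ from $h$ at most once in each block.

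Regard each pattern as a word whose $j$-th letter is its restriction to block $j$. By Lemma A.7, $F'$ contains an $\ell$-tree whose weights $w_j=\log\ell_j$ have sum
$$W\ge(\Lambda-7d)/2.$$
If $W=0$, then (7) already gives $\Lambda\le C\kappa\varepsilon n$. Assume that $W>0$.

Give every point of block $j$ mass $6\varepsilon w_j/W$. The total is at most $6\varepsilon b\le1$, and we add the remaining mass to the anchor. Draw the target uniformly from the tree. Each target differs from $h$ on a set of mass at most $6\varepsilon$. With target $h$ as the reference, (6) lets us take $I=12\kappa\varepsilon n$.

Fix a classifier $g$, and let $Z$ be the total weight of the blocks on which $g$ agrees completely with the target. Every other block $j$ contributes at least $6\varepsilon w_j/W$ to the error. So $\operatorname{err}(g)\le\varepsilon$ implies $Z\ge5W/6$.

Given the preceding letters, the $j$-th letter of the target is uniform on $\ell_j$ values. Consequently,
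$$\mathbb E\,e^{Z/2}\le\prod_j\Big(1+\frac{\sqrt{\ell_j}-1}{\ell_j}\Big)\le\prod_j\ell_j^{1/3}=e^{W/3}.$$
Here a factor equals $1$ if $\ell_j=1$, and is at most $5/4<2^{1/3}$ otherwise. By Markov's inequality, $g$ succeeds with probability at most $e^{-W/12}$.

Fano's inequality now gives $12\kappa\varepsilon n\ge W/24-\log2$. With (7), this yields $\Lambda\le C\kappa\varepsilon n$. Adding the bounds for the four terms proves $\Psi\le Cn$. $\square$

### A.6 Proof of Corollary 2.5

**Proof.** Identify a label $y$ with the bag $\{y\}$. The noise condition becomes $\Delta$-alignment, and $\mathcal E$ becomes the usual excess risk. For $\alpha\le\Delta/16$, Theorem 3.3 with $\varepsilon=\alpha/\Delta$ gives the upper bound. The term $(\log K)/\kappa$ is absorbed, because $K=2$ and $\kappa\ge2\Delta^2$.

For the lower bound, let $Q_y$ be the law of a single label that equals $y$ with probability $(1+\Delta)/2$. This law is $\Delta$-aligned and satisfies (6). Appendix A.5 uses no other property of the bags, so it applies unchanged. By (1), excess risk at most $\alpha$ implies error at most $\alpha/\Delta$.

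For $\Delta/16<\alpha<1/16$, the upper bound is the classical agnostic bound $C(d+\log(1/\delta))/\alpha^2$ for VC classes (Talagrand, 1994). The lower bound follows from the first part at margin $16\alpha$, since every distribution with that margin also has margin $\Delta$. $\square$
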